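# LIMITS OF DECOMPOSITION IN THE MARGINAL PROBLEM

Claude

*Autonomous unpublished manuscript*

A discrete marginal problem can be split along a separator whose marginal is known, and along the values of a variable common to all the given marginals. The parts that survive both reductions are called cores. It is shown that the maximum entropy solution is expressible by radicals if and only if every core consists of the three two-dimensional marginals of three binary variables. If the marginals have dimension at most $r$ and some core has $N\ge N_0(r)$ variables, then every exact algebraic solution must solve an equation of degree at least $N/(15r)$, even when radicals are free. Finally, if there is no known separator, the solution is not a product of factors each of which ignores one of the marginals.

## 1. INTRODUCTION

A probabilistic expert system is often specified by several low-dimensional distributions, and their extension of maximum entropy is taken for the joint distribution. Jiroušek [10] computes this extension by iterative proportional fitting on a decomposable cover. Before the iterations start, his algorithm splits the problem by the method of Malvestuto [12], see [10, Theorem 3]. What remains cannot be split again by that particular rule. The question studied here is whether a better rule exists.

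Decomposable systems have rational solutions [8], and the two-dimensional marginals of three binary variables lead to Bartlett's cubic [4]. The closest earlier result is due to Geiger, Meek and Sturmfels [7]. They proved that a graphical model has a rational solution only if it is decomposable, and they found data on the binary four-cycle which lead to an unsolvable quintic. Algebraic degrees are known for some further families [5]. A large degree does not exclude a decomposition, however, since many successive equations of small degree also produce one.

Three results are proved below, for arbitrary finite value sets. Theorem 1 is a converse to the product formula of [10]. Theorem 2 lists all systems solvable by radicals. Theorem 3 and its corollary concern marginals of bounded dimension: their problem can be reduced to equations of bounded degree only if the two known reductions already leave parts of bounded size. Theorems 2 and 3 are about exact algebraic computation, in a model similar to that of [2]. They say nothing about the cost of approximation.

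## 2. SCHEMES AND THEIR CORES

Let $V$ be a finite set of variables, where $v$ takes $q_v\ge2$ values. A *scheme* $\mathcal S=\{S_1,\dots,S_K\}$ is a cover of $V$ by sets none of which contains another. The input $\theta=\{P_{S_1},\dots,P_{S_K}\}$ ranges over the marginals of strictly positive distributions. Let $\Lambda(\mathcal S)$ be the space of sums $\sum_k f_k(x_{S_k})$. The maximum entropy extension $P_\theta$ is the unique positive distribution with marginals $\theta$ and with $\log P_\theta\in\Lambda(\mathcal S)$ [8].

A set is *known* if it lies in some $S_k$. A minimal unknown set is a *gap*. In the graph $G$ of the scheme, two variables are adjacent if they form a known set. The scheme *induced* on $U\subset V$ has the known subsets of $U$ as its known sets. Two reductions are available.

(A) Suppose that deleting a known set $A$ disconnects $G$. Write $V=U_1\cup U_2$ with $U_1\cap U_2=A$, both $U_i\ne V$, and each $S_k$ inside $U_1$ or $U_2$. Then $P_\theta=P_1P_2/P^A$, where $P_i$ solves the problem induced on $U_i$ and $P^A$ is the given marginal on $A$.

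(B) If a variable lies in every $S_k$, the problem is solved separately for each of its values.

**Definition.** A scheme is *prime* if (A) does not apply to it. It is *irreducible* if it is nonempty and neither reduction applies. The *cores* of $\mathcal S$ are the nonempty schemes left after applying (A) as long as possible and then deleting the common variables of each part.

Deleting a common variable preserves primality, so the cores are irreducible induced schemes. Every variable of an irreducible scheme lies in a gap.

It is convenient to drop normalization and to work more generally. A *model* is a finite set $\Omega$ with a rational subspace $\Lambda\subset\mathbb R^\Omega$ containing the constants. On the positive vectors $p$ with $\log p\in\Lambda$, consider the functions $p(x)$ and
$$\langle\lambda,p\rangle=\sum_x\lambda(x)p(x),\qquad\lambda\in\Lambda .$$
Over $\mathbb C$, the former generate the *solution field* and the latter the *data field*. The Jacobian of the data with respect to $\log p$ is a positive definite Gram matrix. Hence the data belonging to a basis of $\Lambda$ are algebraically independent, and the solution field is a finite extension of the data field. The *group* of the model is the Galois group of the normal closure of this extension.

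**Definition.** $\delta(\mathcal S)$ is the least $m\ge1$ such that the solution field lies in a tower over the data field in which every step adjoins a radical or has degree at most $m$. Further, $\sigma(\mathcal S)$ is the largest $n$ such that $\mathrm{Sym}(n)$ is a section, that is, a quotient of a subgroup, of the group of $\mathcal S$.

Thus $\delta=1$ means solvability by radicals. A tower as above can be enlarged to a normal one whose steps have abelian groups or subgroups of $\mathrm{Sym}(m)$. A simple section $\mathrm{Alt}(n)$ must occur in one of these steps, so $n!/2\le m!$. Consequently
$$\delta(\mathcal S)\ge\sigma(\mathcal S)\quad\text{whenever }\sigma(\mathcal S)\ge5. \tag{1}$$

## 3. PRODUCT FORMULAS

Let the variables be binary, and identify configurations with subsets of $V$. Let $\mathcal F$ be a family of subsets containing $\emptyset$ and all singletons. For positive parameters $\psi_F$, $F\in\mathcal F$, put
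$$p(T)=\psi^{[T]}=\prod_{F\in\mathcal F,\ F\subset T}\psi_F,\qquad \mu_F=\sum_{T\supset F}p(T).$$
The $\mu_F$ are coordinates on the model, and $\partial_F$ denotes $\partial/\partial\mu_F$. The inverse of a Gram matrix is symmetric, so
$$\partial_F\log\psi_{F'}=\partial_{F'}\log\psi_F. \tag{2}$$

On a set $U\subset V$, join two elements if they belong to a member of $\mathcal F$ contained in $U$. Call $U$ *$\mathcal F$-prime* if no such member disconnects this graph. The next lemma uses the cancellation of reducible diagrams known from virial expansions, cf. [6].

**Lemma 1.** Let $S,S'_1,\dots,S'_s$ $(s\ge1)$ be distinct maximal members of $\mathcal F$, all contained in an $\mathcal F$-prime set $U$. Then $\partial_{S'_1}\cdots\partial_{S'_s}\log\psi_S$ is not identically zero.

Proof. Define $\varphi_F$ recursively by $\varphi^{[F]}=\mu_F$. For a maximal $F$, the coordinate $\mu_F$ enters only $\varphi_F$. The two are proportional, with a factor that involves no maximal member. It is therefore enough to differentiate with respect to the $\varphi_{S'_i}$. Put
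$$g_F=\log\frac{\mu_F}{\psi^{[F]}}=\log\Big(1+\sum_{T\supsetneq F}\frac{\psi^{[T]}}{\psi^{[F]}}\Big). \tag{3}$$
Since $g_F=\sum_{F'\subset F}\log(\varphi_{F'}/\psi_{F'})$, Möbius inversion gives
$$\log\psi_F=\log\varphi_F-g_F+(\text{a linear combination of the }g_{F'},\ F'\subsetneq F). \tag{4}$$
Thus $\psi^{[T]}/\psi^{[F]}$ equals $\varphi^{[T]}/\varphi^{[F]}$ times the exponential of a linear combination of the $g_{F'}$ with $F'\subset T$. Substitution into (3) determines the $g_F$ as power series in $\varphi$, which converge near the origin by the implicit function theorem. By iteration, every term of $g_F$ is a constant multiple of a product
$$\prod_{i=1}^j\frac{\varphi^{[T_i]}}{\varphi^{[F_i]}},\qquad F_i\in\mathcal F,\quad F_i\subsetneq T_i, \tag{5}$$
in which $F_1=F$ and each later $F_i$ lies in an earlier $T_l$.

Suppose that $F\subset S$ and that (5) equals $M=\varphi^{[U]}/\varphi^{[S]}$. Comparing singletons shows that the sets $T_i\setminus F_i$ partition $U\setminus S$. Hence all $T_i$ lie in $U$, and the elements of $T_j\setminus F_j$ occur in no earlier $T_i$.

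Every member of $\mathcal F$ that lies in $U$ but not in $S$ appears in $M$, so it lies in some $T_i$. All neighbours of $T_j\setminus F_j$ therefore lie in $T_j$. As $F_j$ does not disconnect $U$, it follows that $T_j=U$. Then $F_j$ contains $S$ and all earlier sets $T_i\setminus F_i$. The maximality of $S$ forces $F_j=S$ and $j=1$.

So $M$ has coefficient $1$ in $g_S$ and coefficient $0$ in $g_F$ for $F\subsetneq S$. By (4), its coefficient in $\log\psi_S-\log\varphi_S$ is $-1$. It contains every $\varphi_{S'_i}$, which proves the assertion. □

**Theorem 1.** Let $K\ge2$. A representation
$$P_\theta(x)=\prod_{k=1}^K f_k(x,\theta),$$
in which $f_k$ is an arbitrary function of $x$ and of the marginals on the known sets other than $S_k$, exists if and only if $\mathcal S$ is not prime.

Proof. If (A) applies, choose $S_k\not\subset U_1$ and $S_l\not\subset U_2$. Then $k\ne l$, and one can take $f_k=P_1/P^A$, $f_l=P_2$ and all other factors equal to $1$.

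Let $\mathcal S$ be prime. Split each value set into two classes, and consider distributions that are uniform within each product of classes. The solution $P_\theta$ is then of the same kind, so the variables may be assumed binary. Let $\mathcal F$ be the family of known sets and $D=\partial_{S_1}\cdots\partial_{S_K}$.

If the representation exists, $f_k$ does not depend on $\mu_{S_k}$. The $K$-fold mixed differences of $\log P_\theta(x)$ then vanish. Hence $D\log\psi_F=0$ for every $F$, and by homogeneity this holds for unnormalized data too.

Put $Q=\partial_{S_2}\cdots\partial_{S_K}\log\psi_{S_1}$. By (2), $\partial_FQ=D\log\psi_F=0$ for all $F$, so $Q$ is constant. It is also homogeneous of degree $1-K\ne0$, so $Q=0$. This contradicts Lemma 1 with $U=V$. □

## 4. SYMMETRIC GROUPS

A *face* of a model $(\Omega,\Lambda)$ is the zero set of a nonnegative $\lambda\in\Lambda$, equipped with the restriction of $\Lambda$. It is a *facet* if the restriction lowers the dimension by exactly one. Passing to data with zeros is also the method of [7].

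**Lemma 2.** The group of a face is a section of the group of the model.

Proof. Every face is reached through a chain of facets. Consider therefore a facet, defined by an integer-valued $\lambda$. Substitute $p(x)s^{\lambda(x)}$ for $p(x)$ and take the order at $s=0$. This is a valuation of the solution field, and its residue field contains the solution field of the facet.

The data reduce to the data of the facet, with the single relation $\langle\lambda,p\rangle=0$. The residue field of the data field is thus the data field of the facet. Extend the valuation to the normal closure. The resulting residue extension is normal, and its group is a quotient of the decomposition group. □

Forbidding any cells of known sets produces a face. In particular, the following operations are allowed:

- restricting the values of a variable;
- deleting a variable, by fixing its value;
- contracting an edge $vw$ between binary variables, by imposing $x_v=x_w$;
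- imposing $x_v\le x_w$ on such an edge.

Deletion yields the induced scheme, and contraction replaces each known set by its image. Hence $\sigma(\mathcal S)$ is at least the value of $\sigma$ for each core.

The source of symmetric groups will be Harris's uniform position lemma [1, Chapter III, §1]: *the points in which a generic line meets an irreducible complex plane curve of degree $n$ have Galois group $\mathrm{Sym}(n)$.* The fields $\bar k$ below are algebraic closures of finitely generated extensions of $\mathbb C$. They are isomorphic to $\mathbb C$, so the lemma applies over them.

**Lemma 3.** Let $t$ be transcendental over $k$, let $L$ be a finite extension of $k(t)$, and let $1\ne\xi\in L$. Let $e$ be transcendental over $L$, and define $e'$ by
$$\xi\,(t-e)=t-e'. \tag{6}$$
Then the group of $L(e)$ over $k(e,e')$ has a section $\mathrm{Sym}(n)$ with $n\ge\max(\deg t,\deg\xi)$. The degrees are taken on the smooth projective curve with function field $\bar k(t,\xi)$.

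Proof. Put $\eta=t(\xi-1)$. The pair $(\xi,\eta)$ maps this curve birationally onto a plane curve of some degree $n$. Both $\xi$ and $t=\eta/(\xi-1)$ are ratios of linear forms, so their degrees are at most $n$.

Equation (6) reads $\eta=e\xi-e'$, which is a generic line. So $\bar k(t,\xi,e)$ has group $\mathrm{Sym}(n)$ over $\bar k(e,e')$. Extending the constants passes to a subgroup, and taking a subfield passes to a quotient. □

The following notation is used in the rest of the paper. Let $A$ be an unknown set of binary variables in a scheme $\mathcal S'$, and suppose that $A\setminus\{b\}$ is known for some $b\in A$. Put $\chi=\prod_{a\in A}x_a$. The *extended model* has the space $\Lambda(\mathcal S')+\mathbb R\chi$. Let $L$ be its solution field, and let $k\subset L$ be generated by the data belonging to $\Lambda(\mathcal S')$. Put
$$t=\langle\chi,p\rangle,\qquad \alpha=\Big\langle\prod_{a\in A\setminus\{b\}}x_a,\ p\Big\rangle\in k .$$
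Let $\log\omega$ be the coefficient of $\chi$ in $\log p$. Then $\omega\in L$, because $\omega$ is the alternating product of $p$ over the configurations of $A$, the other variables being fixed. Let $\mathcal C$ be the smooth projective curve with function field $\bar k(t,\omega)$.

Facets supply zeros of $\omega$:

(Z) If $\lambda\ge0$ defines a facet of the extended model and has a positive coefficient at $\chi$, then $\omega$ vanishes at a point of $\mathcal C$ where $t$ is the root of the linear equation $\langle\lambda,p\rangle=0$.

Indeed, the valuation from Lemma 2 is positive on $\omega$ and on $\langle\lambda,p\rangle$. It is trivial on $k$, since $\lambda\notin\Lambda(\mathcal S')$, so it extends to the required point. Non-proportional functions $\lambda$ give different roots.

**Lemma 4.** Let $\mathcal S$ be a scheme with one more variable $u$, which is binary and has neighbourhood $A$. Suppose that $\mathcal S$ induces $\mathcal S'$ on the other variables. Then $t$ and $\xi=\omega(t-\alpha)/t$ have degree at most $\sigma(\mathcal S)$ on $\mathcal C$.

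Proof. Take the face on which $x_u\le x_a$ for all $a\in A\setminus\{b\}$. For $i=0,1$, let $\chi_i$ be the indicator of the event that $x_b=i$ and all other variables of $A$ equal $1$. Thus $\chi_1=\chi$ and $\chi_0+\chi_1\in\Lambda(\mathcal S')$. The space of the face is spanned by $\Lambda(\mathcal S')$, $x_u\chi_0$ and $x_u\chi_1$.

Let $w_i$ be the multiplicative parameter of $x_u\chi_i$, and let $e_i$ be the corresponding datum. Summing over $x_u$ multiplies the event $\chi_i=1$ by $1+w_i$. The result is an arbitrary vector of the extended model, and
$$\omega=\frac{1+w_1}{1+w_0},\qquad t-e_1=\frac{t}{1+w_1},\qquad \alpha-t-e_0=\frac{\alpha-t}{1+w_0}.$$
Hence (6) holds with $e=e_1$ and $e'=\alpha-e_0$. The same formulas show that the solution field of the face is $L(e)$, and its data field is $k(e,e')$. Since $w_1$ can be varied while the sum over $x_u$ stays fixed, $e$ is transcendental over $L$. Also $\xi\ne1$, because $\xi<0$ on positive vectors. Lemmas 2 and 3 now apply. □

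## 5. THREE FAMILIES OF EXAMPLES

Let $B$ be a set of at least two binary variables, and put $h=2^{|B|-1}$. Let $v\notin B$ take $q\ge2$ values.

- $\mathcal T(B,q)$ is the scheme on $B\cup\{v\}$ whose known sets are all the proper subsets.
- $\mathcal U(B,q)$ is any scheme on $B\cup\{v,u\}$ in which $B$ is a gap, $F\cup\{v\}$ is known for all $F\subsetneq B$, and $u$ is binary with neighbourhood $B$.

**Lemma 5.**

(a) $\sigma(\mathcal T(B,q))\ge h^q-(h-1)^q$.

(b) $\sigma(\mathcal U(B,q))\ge\max(5,\,h^q-1)$.

(c) The scheme formed by the edges of a cycle of $n\ge4$ binary variables has $\sigma\ge2^{n-3}$.

Proof. Parts (a) and (b) use the same curve. Let $v$ take $j\ge1$ values. Let $\mathcal S'$ consist of the sets $(B\setminus\{a\})\cup\{v\}$, $a\in B$, and extend its model with $A=B$.

For $y\in\{0,1\}^B$, let $\varepsilon(y)$ be $1$ or $-1$ according as $y$ has an even or odd number of zeros. All proper marginals of the slice $x_v=i$ belong to $k$. The slice therefore has the form
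$$p_i(y)=\pi_i(y)+\varepsilon(y)t_i,\qquad t_i=p_i(1,\dots,1).$$
Here $\pi_i(1,\dots,1)=0$, and the other $\pi_i(y)$ are independent generators of $k$. One has $L=k(t_1,\dots,t_j)$ and
$$t=t_1+\dots+t_j,\qquad R_1(t_1)=\dots=R_j(t_j)=\omega, \tag{7}$$
where $R_i(s)=\prod_y(\pi_i(y)+\varepsilon(y)s)^{\varepsilon(y)}$ has degree $h$.

Choose one cell with $\varepsilon=1$ in each slice. Up to a factor, the indicator of these $j$ cells is the only function of the extended space supported on them, so it defines a facet. By (Z), $\omega$ has zeros at $h^j$ different values of $t$, one of which is $0$. The whole curve (7) has degree $h^j$ over the $\omega$-line. It is consequently irreducible over $\bar k$ and birational to $\mathcal C$.

At infinity, $R_i(s)=1+n_i/s+O(s^{-2})$, where $n_i=\sum_y\pi_i(y)$. Thus $t_i$ can be infinite only at $\omega=1$. This happens on one of the $h$ branches of $R_i^{-1}$, where $t_i=n_i/(\omega-1)+O(1)$. No nonempty sum of the $n_i$ vanishes, so counting poles gives
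$$\deg t=h^j-(h-1)^j. \tag{8}$$

(a) Apply this to the first $j=q-1$ slices. In $\mathcal T(B,q)$ the marginal on $B$ is known. The last slice therefore equals $\pi'(y)-\varepsilon(y)t$, where the $\pi'(y)$ are $2h$ further independent data. Its alternating product must equal $\omega$.

Choose $y_\pm$ with $\varepsilon(y_\pm)=\pm1$, and put $e'=\pi'(y_+)$ and $e=-\pi'(y_-)$. The condition becomes (6), with
$$\xi=\frac{\omega}{g(t)},\qquad g(t)=-\prod_{y\ne y_\pm}\big(\pi'(y)-\varepsilon(y)t\big)^{\varepsilon(y)}.$$
Adjoin the remaining $\pi'(y)$ to $k$ and $L$. The data field is then $k(e,e')$ and the solution field is $L(e)$. Comparison of transcendence degrees shows that $e$ is transcendental over $L$, so Lemma 3 applies.

The function $\xi$ vanishes at the zeros of $\omega$ and above the $h-1$ poles of $g$. Nothing cancels, because the $\pi'(y)$ are independent of the $\pi_i(y)$. By (8),
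$$\deg\xi\ge h^{q-1}+(h-1)\big(h^{q-1}-(h-1)^{q-1}\big)=h^q-(h-1)^q.$$

(b) Apply Lemma 4 with $j=q$. The function $\xi=\omega(t-\alpha)/t$ vanishes at the $h^q-1$ zeros of $\omega$ with $t\ne0$. This suffices unless $h=q=2$, when two more zeros are needed. In that case write
$$R_i(s)=\frac{s(s+\gamma_i)}{(\alpha_i-s)(\beta_i-s)},\qquad\alpha=\alpha_1+\alpha_2 .$$
For $t_1=s$ and $t_2=\alpha-s$, equation (7) reduces to
$$s(s+\gamma_1)(s+\beta_2-\alpha)=(s-\alpha)(s-\alpha-\gamma_2)(s-\beta_1).$$
This is a quadratic with leading coefficient $\alpha+\beta_1+\beta_2+\gamma_1+\gamma_2$. Its roots are distinct, as the specialization $\beta_1=\gamma_1=0$ shows. Substitution shows that $\beta_1$ is not a root. Neither is $\alpha_1$, which is independent of the coefficients. So $\omega$ is finite at two points with $t=\alpha$, and these are new zeros of $\xi$.

(c) Apply Lemma 4 to a variable $u$ and its neighbours $A=\{a,b\}$. The extended model is that of a cycle of length $n-1$ with the edge $ab$. The required facets are the cycle inequalities of [3].

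Let $J$ be an odd set of edges of this shorter cycle with $ab\in J$. Call an edge violated if it lies in $J$ and its ends agree, or if it lies outside $J$ and its ends differ. The number of violated edges is always odd. Let $\lambda_J\ge0$ be this number minus one.

The function $\lambda_J$ has $2(n-1)$ zeros, and each is distinguished from the others by its cell on the violated edge. The space has dimension $2(n-1)+1$, so $\lambda_J$ defines a facet. Its coefficient at $x_ax_b$ is $2$, and it is not a multiple of $x_ax_b$. By (Z), the $2^{n-3}$ choices of $J$ give as many zeros of $\xi$. □

## 6. SOLUTION BY RADICALS

One construction is needed twice. Let $\mathcal S$ be prime, and let $v$ have a non-neighbour. Restrict all other variables to two values. Take a component $C$ of the graph on the non-neighbours of $v$. Its neighbourhood consists of neighbours of $v$ and separates $C$ from $v$, so it contains a gap $B$. Contract $C$ to a variable $u$ and delete everything outside $B\cup\{v,u\}$. This proves the following alternative.

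(∗) Either $\mathcal S$ has a face $\mathcal U(B,q_v)$, or $B\cup\{v\}$ is a clique of $G$ containing, besides $B$, a gap of size at least three that includes $v$.

Indeed, the first case can fail only if $F\cup\{v\}$ is a gap for some $F\subsetneq B$. Then $|F|\ge2$, since $v$ is adjacent to all of $B$. Hence $|B|\ge3$ and $B$ is a clique.

**Lemma 6.** If $\mathcal S$ is irreducible, then $\sigma(\mathcal S)\ge2^{q_v}-1$ for every variable $v$.

Proof. If $v$ lies in a gap of size at least three, that gap yields a face $\mathcal T(B,q_v)$. Otherwise $v$ lies in a gap of size two, and (∗) yields $\mathcal U(B,q_v)$. Lemma 5 applies in both cases. □

**Lemma 7.** Let a binary scheme have gaps $B\cup\{w_1\},\dots,B\cup\{w_j\}$, where $|B|\ge2$ and the $w_i\notin B$ are distinct and pairwise adjacent. Then it has a face $\mathcal T(B,j+1)$.

Proof. Delete the other variables and impose $x_{w_1}\ge\dots\ge x_{w_j}$. The chain is a variable with $j+1$ values, and every function of it is a linear combination of $1$ and the $x_{w_i}$. The restricted space is therefore spanned by the functions of $x_B$ and the functions of the chain together with a proper subset of $B$. □

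The *binary triangle* is the scheme $\{\{1,2\},\{1,3\},\{2,3\}\}$ on three binary variables.

**Theorem 2.** The solution $P_\theta$ is expressible by radicals in $\theta$ if and only if every core of $\mathcal S$ is a binary triangle.

Proof. For the binary triangle, (7) with $h=j=2$ and given $t$ is a cubic equation for $t_1$. Reductions (A) and (B) are rational, so the condition is sufficient.

By (1) and Lemma 2, it remains to show that $\sigma\ge5$ for every other irreducible scheme. By Lemma 6 the variables may be assumed binary. A gap of size at least four gives $\sigma\ge7$ by Lemma 5(a), so assume that there is none.

Suppose first that some clique contains two gaps. All gaps in this clique are triples. If two of them share two variables, Lemmas 7 and 5(a) give $\sigma\ge7$.

Assume then that no two gaps in the clique share two variables. Take two of them, $B$ and $B'$, choose $w\in B\setminus B'$ and $w'\in B'\setminus B$, and put $T=(B\cup B')\setminus\{w,w'\}$. Every triple in $T$ shares two variables with $B$ or with $B'$, so $T$ is known.

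Contract $ww'$ to a variable $z$. The set $T\cup\{z\}$ is unknown, so it contains a gap that includes $z$. This gap is not a pair, since it lies in a clique. If it were a triple $\{c,c',z\}$, then $\{c,c',w\}$ and $\{c,c',w'\}$ would both have been gaps, which is excluded. It therefore has size at least four, and $\sigma\ge7$.

Suppose finally that no clique contains two gaps. If $G$ is not complete, (∗) and Lemma 5(b) give $\sigma\ge5$. If $G$ is complete, it has exactly one gap, which is a triple and contains every variable. This is the binary triangle. □

## 7. EQUATIONS OF BOUNDED DEGREE

Lemma 1 will now be used to show that the curve $\mathcal C$ has a large degree whenever the scheme is large. The use of the symmetry (2) to control zeros and poles is familiar from Horn uniformization, cf. [9].

**Lemma 8.** Let $\mathcal S$ be a prime binary scheme whose sets have at most $r$ elements. Let $C$ be a connected set of variables with neighbourhood $A$, and let $A\setminus\{b\}$ be known for some $b\in A$. If $W=V\setminus(C\cup A)$ is nonempty, then
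$$\sigma(\mathcal S)\ge\frac{|W|}{5r}.$$

Proof. The set $A$ separates $C$ from $W$, so it is unknown. Contract $C$ to a variable $u$ and apply Lemma 4. The extended model is the model of Section 3 for the family $\mathcal F$ consisting of $A$ and the known subsets of $A\cup W$. In that notation $t=\mu_A$ and $\omega=\psi_A$, and $A$ is maximal in $\mathcal F$.

Call a point of $\mathcal C$ *special* if $t=\infty$ or $\omega\in\{0,\infty\}$ there. At such a point, $\xi\in\{0,\infty\}$ or $t\in\{0,\alpha,\infty\}$. By Lemmas 2 and 4, there are at most $5\sigma(\mathcal S)$ special points.

Among the maximal members $S$ of $\mathcal F$ that meet $W$, select one for each trace $S\cap W$. The traces cover $W$, so at least $|W|/r$ sets are selected. For each of them put
$$f_S=\frac{\partial\log\psi_S}{\partial t}=\partial_S\log\omega .$$
It will be shown that there are at least as many special points as selected sets.

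*The functions $f_S$ are nonzero.* Let $D$ be the component of the graph on $W$ that meets $S$, and put $U=A\cup D$. Deleting $A$ does not disconnect $U$. Suppose that deleting a known set $F$ does. Since $A$ is a clique for $\mathcal F$, some resulting component avoids $A$. Then $F$ separates this component from $C$ in $G$, contrary to primality. Hence $U$ is $\mathcal F$-prime, and Lemma 1 applies to $S$ and $A$.

*They are linearly independent.* Exchanging the two values of a variable $w\in W$ preserves the extended model. It fixes $t$ and transforms the other data among themselves, so it commutes with $\partial/\partial t$. Since $S$ is maximal, it multiplies $\log\psi_S$ by $-1$ if $w\in S$ and by $1$ otherwise. The $f_S$ therefore belong to distinct characters of $(\mathbb Z/2)^W$.

*The differentials $f_S\,dt$ have poles only at special points.* They are defined on $\mathcal C$, because $\partial_S\omega\in k(t,\omega)$. On the finite cover of $\mathcal C$ with function field $\bar kL$ they equal $d\psi_S/\psi_S$. Their poles are therefore simple, with rational residues.

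At a point that is not special there is a Puiseux expansion
$$\omega=\sum_{i\ge0}c_i(t-\tau)^{i/n},\qquad c_i,\tau\in\bar k,\quad c_0\ne0 .$$
The derivation $\partial_S$ annihilates $t$ and extends uniquely to algebraic extensions, so it may be applied term by term. All exponents in $\partial_S\omega/\omega$ then exceed $-1$. The residue vanishes, and there is no pole.

Suppose that the selected sets outnumbered the special points. Then some nontrivial integer combination $\sum_S m_Sf_S\,dt$ would have all residues zero. The function $\prod_S\psi_S^{m_S}$ would have neither zeros nor poles, so it would belong to $\bar k$. This gives $\sum_S m_Sf_S=0$, a contradiction. Thus $|W|/r\le5\sigma(\mathcal S)$. □

**Theorem 3.** For every $r$ there is $N_0(r)$ with the following property. If all sets of $\mathcal S$ have at most $r$ elements and some core of $\mathcal S$ has $N\ge N_0(r)$ variables, then
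$$\delta(\mathcal S)\ge\frac{N}{15r}.$$

Proof. By (1) and Lemma 2, it suffices to prove $\sigma\ge N/(15r)$ for a prime binary scheme with $N$ variables, where $N$ is large. Deletions and contractions do not enlarge the known sets. There are three cases.

(i) *All degrees in $G$ are at least $\sqrt N$.* By Kostochka's theorem [11], average degree $cs\sqrt{\log s}$ forces a complete minor on $s$ vertices, where $c$ is an absolute constant. So deletions and contractions produce a scheme with a complete graph on $s\ge N^{1/3}$ variables.

Fix a maximal known set $S$ of this scheme. Each $w\notin S$ lies in a gap $B_w\cup\{w\}$ with $B_w\subset S$ and $|B_w|\ge2$. Some $j\ge(s-r)/2^r$ of the sets $B_w$ coincide. Lemmas 7 and 5(a) give $\sigma\ge2^{j+1}-1\ge N$.

(ii) *$G$ has an induced cycle of length $n\ge\sqrt N/4$.* Lemma 5(c) gives $\sigma\ge2^{n-3}\ge N$.

(iii) *Some variable $u$ has degree below $\sqrt N$, and all induced cycles are shorter than $\sqrt N/4$.* The graph $G-u$ is connected. Start from one neighbour of $u$, and repeatedly add a shortest path in $G-u$ from the neighbours already reached to the remaining ones. Each such path forms an induced cycle with $u$. The result is a connected set $T\not\ni u$ that contains all neighbours of $u$ and has $|T|\le N/4$.

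Contract the edges of a spanning tree of $T$ one at a time. At the end a single variable separates $u$ from the rest. Some contraction, say of $vw$ to $z$, is therefore the first to destroy primality. Let $\mathcal S_1$ be the prime scheme just before it. It has at least $3N/4$ variables.

Let $F$ be a known separator after this contraction. It contains $z$, since otherwise it would be a known separator of $\mathcal S_1$. Hence
$$A_0=(F\setminus\{z\})\cup\{v,w\}$$
separates the graph of $\mathcal S_1$. Moreover $A_0\setminus\{b\}$ is known in $\mathcal S_1$ for some $b\in\{v,w\}$, so $|A_0|\le r+1$.

Let $C$ be a smallest component left after deleting $A_0$, and let $A\subset A_0$ be its neighbourhood. The set $A$ is a separator, so it is unknown. Thus $b\in A$, and $A\setminus\{b\}$ is known. At least $(3N/4-r-1)/2$ variables lie outside $C\cup A$. By Lemmas 2 and 8,
$$\sigma\ge\frac{3N/4-r-1}{10r}\ge\frac{N}{15r}$$
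as soon as $N\ge12(r+1)$. □

**Corollary.** Consider a class of schemes whose sets have bounded size. Then $\delta$ is bounded on the class if and only if the numbers of joint configurations of the cores are bounded.

Proof. If $\delta$ is bounded, Theorem 3 bounds the number of variables of a core, and Lemma 6 with (1) bounds their numbers of values. Conversely, (A) and (B) express $P_\theta$ rationally through solutions of core problems. If the cores are of finitely many types, each of these solutions generates an extension of bounded degree. □

**Remark.** The obstruction is independent of the storage needed in [10]. A binary cycle of length $N\ge6$ is covered by triangles holding $8(N-2)$ numbers, yet $\delta\ge2^{N-3}$ by Lemma 5(c). For all two-dimensional marginals of $N\ge4$ binary variables, the case singled out in [10] as inaccessible to its method, Lemmas 7 and 5(a) give $\delta\ge2^{N-1}-1$. The linear bound of Theorem 3 is not claimed to be sharp. It is not decided here whether an exponential bound holds for all cores, or whether the restriction on $r$ can be removed.
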